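# On the total count needed for normal isometric log-ratio coordinates under the best compound multinomial model

Claude

*Autonomous unpublished manuscript*

## Abstract

The isometric log-ratio (ilr) coordinates of compound multinomial counts are often treated as normal. We ask how close to normal they can be when the mixing distribution is chosen as favourably as possible. The error is measured uniformly over convex sets, against nonsingular normal distributions, and zero counts are replaced by one half. With $J$ classes, total count $K$ and expected proportions $\alpha_j$, the smallest error tends to zero if and only if $\sum_j(K\alpha_j)^{-4}\to0$. For equal expected proportions the condition is $K/J^{5/4}\to\infty$, and without this condition no deterministic transformation of the counts into $\mathbb R^{J-1}$ is asymptotically normal. Overdispersion is needed to reach the threshold, since multinomial counts require at least $K/J^{3/2}\to\infty$. For fixed $J$ and fixed positive expected proportions, the optimal error has exact order $K^{-1}$, whereas the multinomial error is at least of order $K^{-1/2}$.

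## 1 Introduction

Sequencing data consist of counts in $J$ classes whose total $K$ is set by the instrument. Such data are commonly analysed through their ilr coordinates (Egozcue et al., 2003), using methods designed for normal observations. For multinomial counts and fixed $J$, the coordinates are asymptotically normal as $K\to\infty$ (Graffelman et al., 2015).

Kartiosuo et al. (2024) extended this result to compound multinomial counts whose mixing distribution concentrates as $K$ grows. Their simulations with five classes showed that the approximation suffers from small totals, rare classes and strong overdispersion. They also surmised that normality persists in any dimension.

These findings suggest a reverse question. If the mixing distribution may be chosen freely, how normal can the coordinates be made, and how many classes can a given total support? The answer bounds what any compound multinomial model can achieve. It is not clear that the multinomial itself is the best choice, because mixing spreads the counts over more lattice points.

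The closest quantitative results concern given distributions. Ouimet (2020, 2021) compared jittered multinomial counts and Dirichlet proportions with normal vectors in total variation. Zhilova (2026) obtained sharp Berry–Esseen inequalities over convex sets. For untransformed equiprobable multinomial counts her bound is of order $J/\sqrt K$, and so is informative when $K\gg J^2$. Tang et al. (2026) illustrated by simulation how the discreteness of counts distorts log-ratios. We know of no earlier result that optimises over the mixing distribution.

Our contributions are the following.

- We bound the distance to normality from below for every count distribution with a fixed total (Section 2).
- We construct a mixing distribution with prescribed mean whose ilr coordinates are asymptotically normal whenever the lower bound permits it (Section 3).
- We deduce a necessary and sufficient condition on the expected counts, the threshold $J^{5/4}$, and the optimal rate in fixed dimension. We also quantify how much overdispersion is required (Section 4).

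All proofs are in the Appendix.

## 2 Limits to the normality of transformed counts

Let $J\ge2$ and $K\ge1$. A *count vector* is an element of $\{0,1,\dots\}^J$ with sum $K$. Put $\ell_0=\ln(1/2)$ and $\ell_k=\ln k$ for $k\ge1$. The ilr coordinates of a count vector $x$, with zeros replaced by one half, are
$$\operatorname{ilr}(x)=V^T(\ell_{x_1},\dots,\ell_{x_J})^T .$$
Here $V$ is any $J\times(J-1)$ contrast matrix, so that $V^TV=I$ and $V^T1_J=0$.

For random vectors $Y$ and $G$ of the same dimension, define
$$d_c(Y,G)=\sup_{A\text{ convex Borel}}|P(Y\in A)-P(G\in A)|,\qquad \mathcal D(Y)=\inf_G d_c(Y,G),$$
where the infimum is over nonsingular normal vectors. The quantity $\mathcal D$ is invariant under invertible affine maps and hence does not depend on $V$. Throughout, $c$ and $C$ are positive absolute constants whose values may change between occurrences.

**Theorem 1.** *Let $X$ be any random count vector. Put $\tau_j=\min_{k\in\mathbb Z}E|X_j-k|$ and $g_j=1/(1+\tau_j)$. Then*
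$$\mathcal D(\operatorname{ilr}(X))\ \ge\ c\max\big\{\|g\|_\infty,\ \min(1,\|g\|_4^2)\big\}.$$

The first term is the usual lattice obstruction from a single class. The second is collective, and can be large even when every class takes many values. It arises because a convex function can be raised between the possible data points without being changed at them. The underlying geometry is related to the smallness of convex hulls of few points (Elekes, 1986; Bárány and Füredi, 1987).

A version of the second obstruction applies to all transformations.

**Theorem 2.** *For any random count vector $X$ and any deterministic map $F$ from count vectors to $\mathbb R^{J-1}$,*
$$\mathcal D(F(X))\ \ge\ c\min\{1,\ J^{5/2}/(J+K)^2\}.$$

## 3 A mixing distribution that attains the threshold

We now consider the model $X\mid\Pi\sim\mathrm{Multinomial}(K,\Pi)$. For a probability vector $\alpha$ with positive entries, let
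$$\eta(K,\alpha)=\Big\{\sum_{j=1}^J(1+K\alpha_j)^{-4}\Big\}^{1/4}.$$

**Theorem 3.** *For every $J$, $K$ and $\alpha$, there are a mixing distribution with $E\Pi=\alpha$ and a vector $\mu$, both depending on $K$ and $\alpha$, such that*
$$d_c\big(\operatorname{ilr}(X),\ \mathcal N(\mu,I_{J-1})\big)\le C\,\eta(K,\alpha).$$

The construction is a corrected logistic-normal distribution. Apart from an atom of mass $O(\eta)$ that fixes the mean, the class probabilities are proportional to
$$t_je^{Z_j}-Z_j/2,$$
where the $Z_j$ are standard normal variables and $t_j$ is on the scale of the expected count. The term $-Z_j/2$ cancels the leading effect of sampling noise. After the correction, the counts are close in total variation to a randomised *rounding* of a logistic-normal composition. Multinomial sampling perturbs a log-count by about $t_j^{-1/2}$, but rounding perturbs it by only about $t_j^{-1}$.

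Several ingredients have precedents. The correction is a Poisson analogue of the score corrections in Tweedie's formula (Efron, 2011) and half-denoising (Hyvärinen, 2024). We use the multinomial–Poisson relation (Baker, 1994), and the rounding is a randomised divisor method of apportionment (Balinski and Young, 1982). Lemma 4 is a version, for noise of position-dependent size, of the $J^{1/4}$ bound on the Gaussian surface area of convex sets (Ball, 1993; Nazarov, 2003; Raič, 2019) and of its consequence for noise sensitivity (Klivans et al., 2008).

## 4 Consequences for the total count

Let $\Delta(K,\alpha)$ be the infimum of $\mathcal D(\operatorname{ilr}(X))$ over all mixing distributions with $E\Pi=\alpha$.

**Corollary 1.** *With $\eta=\eta(K,\alpha)$,*
$$c\max\Big\{\frac1{1+K\min_j\alpha_j},\ \min(1,\eta^2)\Big\}\le\Delta(K,\alpha)\le C\eta .$$
*Consequently, along any sequence of triples $(J,K,\alpha)$,*
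$$\Delta(K,\alpha)\to0\quad\Longleftrightarrow\quad\sum_{j=1}^J(K\alpha_j)^{-4}\to0 .$$
*For bounded $J$, the quantity $\Delta(K,\alpha)$ has exact order $1/(1+K\min_j\alpha_j)$.*

For example, if $\alpha_j\propto j^{-a}$ with fixed $a\ge0$, the condition reads $K\gg J^{5/4}$ for $a<1$, $K\gg J^{5/4}\ln J$ for $a=1$, and $K\gg J^{a+1/4}$ for $a>1$.

**Corollary 2.** *Along any sequence of pairs $(J,K)$, the following are equivalent.*

1. *$K/J^{5/4}\to\infty$.*
2. *There are compound multinomial counts with equal expected proportions for which $\mathcal D(\operatorname{ilr}(X))\to0$.*
3. *There are random count vectors and deterministic maps $F$ into $\mathbb R^{J-1}$ for which $\mathcal D(F(X))\to0$.*

Thus neither leaving the compound multinomial family nor abandoning log-ratios lowers the threshold.

**Corollary 3.** *If a random count vector satisfies $\sum_j\operatorname{Var}(X_j)\le\gamma K$, then*
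$$\mathcal D(\operatorname{ilr}(X))\ge c\max\Big\{\frac1{\sqrt{1+\gamma K/J}},\ \min\Big(1,\frac{\sqrt J}{1+\gamma K/J}\Big)\Big\}.$$

Multinomial counts satisfy the assumption with $\gamma=1$. For Dirichlet-multinomial counts, $\gamma$ can be taken to be the excess variability of Kartiosuo et al. (2024). In the range $J^{5/4}\ll K\ll J^{3/2}$, normality is therefore attainable, but only with a diverging amount of overdispersion.

## 5 Conclusion

Whether a compound multinomial model can have jointly normal ilr coordinates is decided by the inverse fourth powers of its expected counts. In particular, the surmise that dimension does not matter cannot be extended to $J$ growing freely with $K$. Extra-multinomial variation of a suitable form improves the approximation, both in fixed and in growing dimension.

The results describe the best case and do not assert that real populations follow the mixing distribution of Theorem 3. They concern all coordinates jointly, and a few selected coordinates may be nearly normal at smaller totals. We have not optimised the constants. For growing $J$, the criterion for convergence is exact, but the rate is determined only within the bounds of Corollary 1.

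## Appendix

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\circ$ for the entrywise product, $y_{[m]}$ for the first $m$ coordinates of $y$, and $\phi$ for the standard normal density. The symbol $Z$ denotes a standard normal variable or vector, and $\varepsilon$ an independent vector of independent random signs. The squared Hellinger distance $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ is subadditive over products, and total variation is at most $H$.

We use the following standard facts for an arbitrary seminorm (Ledoux and Talagrand, 1991, Chapters 2 and 4).

- *Contraction:* $E\|a\circ\varepsilon\|^2$ is nondecreasing in each $|a_j|$.
- *Kahane's inequality:* $E\|a\circ\varepsilon\|^4\le C(E\|a\circ\varepsilon\|^2)^2$.
- *Lévy's inequality:* for independent symmetric summands, the largest squared seminorm of a partial sum has expectation at most twice that of the full sum.

We also use Theorem 4.9 of Madiman et al. (2021). If independent integer-valued variables have largest point masses $\bar p_j$, and their sum has largest point mass $\bar p$, then
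$$\bar p^{-2}-1\ge\tfrac1{22}\sum_j(\bar p_j^{-2}-1).\tag{1}$$

### A.1 Lower bounds

**Lemma 1.** *Let $Y$ be a random vector in $\mathbb R^n$ and let $G$ be standard normal in $\mathbb R^n$. Let $\mathcal M\subset\{1,\dots,n\}$ be nonempty, with successive elements in ratio at least 2. Suppose that for each $m\in\mathcal M$ there are a finite set $\mathcal A_m\subset\mathbb R^m$ and a number $b_m>0$ with*
$$P(Y_{[m]}\notin\mathcal A_m)\le0.01,\qquad \#\mathcal A_m\,(eb_m)^{m/2}\le0.01 .$$
*Then $d_c(Y,G)\ge c\min(1,\sqrt v)$, where $v=\sum_{m\in\mathcal M}mb_m^2$.*

**Proof.** Let $f_m$ be the largest convex minorant of $x\mapsto|x|^2+mb_m\mathbb 1\{x\notin\mathcal A_m\}$. For a convex combination $x=\sum p_ix_i$ we have $\sum p_i|x_i|^2=|x|^2+\sum p_i|x_i-x|^2$. Hence
$$\min\{mb_m,\operatorname{dist}(x,\mathcal A_m)^2\}\le f_m(x)-|x|^2\le mb_m\mathbb 1\{x\notin\mathcal A_m\}.$$
A ball of radius $\sqrt{mb_m}$ has standard normal measure at most $(mb_m/2)^{m/2}/\Gamma(m/2+1)\le(eb_m)^{m/2}$. Thus $f_m(G_{[m]})-|G_{[m]}|^2=mb_m$ with probability at least $0.99$.

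The convex functions $F(y)=\sum b_mf_m(y_{[m]})$ and $Q(y)=\sum b_m|y_{[m]}|^2$ therefore satisfy
$$0\le F-Q\le v,\qquad E(F-Q)(Y)\le0.01v,\qquad E(F-Q)(G)\ge0.99v .$$
Moreover,
$$\operatorname{Var}Q(G)=2\sum_{m,m'}b_mb_{m'}\min(m,m')\le2\Big(1+2\sum_{i\ge1}2^{-i/2}\Big)v\le12v .$$

Let $\chi$ be the projection of $\mathbb R$ onto the interval $[EQ(G)-10\sqrt v,\ EQ(G)+10\sqrt v+v]$. By Chebyshev's inequality, $\chi(F)-\chi(Q)$ has expectation at least $0.99v-0.12v$ under $G$. Its expectation under $Y$ is at most $0.01v$. Since $F$ and $Q$ have convex sublevel sets, the two expectations differ by at most $2(20\sqrt v+v)\,d_c(Y,G)$. The claim follows. ∎

**Proof of Theorem 1.** Order the classes so that $\tau_1\le\dots\le\tau_J$, and let $k_j$ attain the minimum defining $\tau_j$. Fix a nonsingular normal vector $G$ and put $\delta=d_c(\operatorname{ilr}(X),G)$.

Let $\psi$ be the piecewise linear function with $\psi(\ell_k)=k$ and $\psi=0$ to the left of $\ell_0$. Its successive slopes are $0,\ 1/\ln2,\ 1/\ln2,\ 1/\ln(3/2),\dots$, so it is convex. For $0\le k<K$, consider the convex function
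$$F_k(y)=\sum_j\psi\big((Vy)_j-(Vy)_1+\ell_k\big).$$
Its infimum is $k<K$, so $\{F_k=K\}$ is a Lebesgue null set. On the event $X_1=k$ we have $F_k(\operatorname{ilr}(X))=K$. Comparing the convex sets $\{F_k\le K\}$ and $\{F_k<K\}$ gives $P(X_1=k)\le2\delta$. The same bound holds for $k=K$, where $X$ is a single point. As $P(|X_1-k_1|\le2\tau_1)\ge1/2$, we obtain
$$\delta\ge\frac1{4(4\tau_1+1)}\ge\frac{g_1}{16}.\tag{2}$$

Next, $(\ell_{X_{i+1}}-\ell_{X_1})_{i=1}^{J-1}$ is an invertible linear function of $\operatorname{ilr}(X)$. Compose this function with the lower triangular affine map that standardises the corresponding image of $G$. We obtain a vector $Y$ at distance $\delta$ from the standard normal, and $Y_{[m]}$ depends only on $X_1,\dots,X_{m+1}$.

Let $\mathcal M=\{1,2,4,\dots\}\cap[1,J-1]$. Let $\mathcal A_m$ consist of the values of $Y_{[m]}$ that arise when
$$\sum_{j\le m+1}|X_j-k_j|\le100(m+1)\tau_{m+1}.$$
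This event has probability at least $0.99$ by Markov's inequality. Counting integer points in an $\ell_1$-ball gives
$$\#\mathcal A_m\le\{2e(1+100\tau_{m+1})\}^{m+1}\le(600/g_{m+1})^{m+1}.$$
Lemma 1 thus applies with $b_m=c_0g_{m+1}^{2+2/m}$ for a small absolute constant $c_0$.

If $g_{m+1}\ge e^{-m}$, then $mg_{m+1}^4\le Cmb_m^2$. Otherwise $mg_{m+1}^4\le me^{-2m}g_1^2$. Consequently,
$$\|g\|_4^4\le g_1^4+\sum_{m\in\mathcal M}mg_{m+1}^4\le C(v+g_1^2).$$
Lemma 1 and (2) complete the proof. ∎

**Proof of Theorem 2.** Put $n=J-1$. There are $\binom{K+n}{n}\le\{e(K+n)/n\}^n$ count vectors. Standardise the normal vector, and apply Lemma 1 with $\mathcal M=\{n\}$, with $\mathcal A_n$ the whole range of the standardised map, and with $b_n=c_0\{n/(K+n)\}^2$. ∎

### A.2 Comparisons in one dimension

**Lemma 2.** *Let $|\theta|$ be small and $L=\frac1{100}\ln(1/|\theta|)$. On $[-3L,3L]$, let $F(x)=x+\theta v(x)+v_\theta(x)$, where*
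$$|v|,|v'|,|v''|\le Ce^{2|x|},\qquad|v_\theta|,|v_\theta'|\le C\theta^2e^{4|x|}.$$
*Then the measure $P(F(Z)\in\cdot\,,\,|Z|\le3L)$ has a bounded density $\tilde\phi$, and*
$$\tilde\phi(y)=\phi(y)-\theta(v\phi)'(y)+O\big(\theta^2e^{C|y|}\phi(y)\big),\qquad|y|\le2L .$$

**Proof.** On the interval, $|F(x)-x|$ and $|F'(x)-1|$ are $O(|\theta|^{0.94})$. So $F$ is increasing and its range covers $[-2L,2L]$. For $x=F^{-1}(y)$ we have
$$x=y-\theta v(y)+O(\theta^2e^{4|y|}),\qquad1/F'(x)=1-\theta v'(y)+O(\theta^2e^{4|y|}).$$
Since $|y||x-y|\le1$, Taylor expansion of $\phi(x)/F'(x)$ gives the result. ∎

The probability $P(|Z|>L/2)$ is smaller than any fixed power of $|\theta|$ as $\theta\to0$. Take $v(x)=1+e^{-x}$ and average the expansions for $\theta$ and $-\theta$. The linear terms cancel, so for small $\theta$,
$$H^2\big(Z+\theta\varepsilon_1(1+e^{-Z}),\ Z\big)\le C\theta^4.\tag{3}$$

We next define the rounding. Let $U$ be uniform on $(0,1)$, and put
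$$\vartheta_k=\ell_{k-1}+U(\ell_k-\ell_{k-1}),\qquad N(y)=\#\{k\ge1:\vartheta_k\le y\}.$$
The function $N$ is nondecreasing and right-continuous, and $|N(y)-e^y|\le1$. For $y\ge0$, it rounds $e^y$ to an adjacent integer, and linear interpolation gives
$$E\ell_{N(y)}=y,\qquad|EN(y)-e^y|\le Ce^{-y}.\tag{4}$$
For $t\ge1$, let $r_t$ be the mass function of $N(\ln t+Z)$. Let $q_t$ be the mass function of a Poisson variable with the positive random mean $te^Z-Z/2$. Put $u_t(k)=E\phi(\vartheta_k-\ln t)$ for $k\ge1$, and $u_t(0)=0$.

**Lemma 3.** *For all sufficiently large $t$:*

1. *$H^2(r_t,q_t)\le Ct^{-4}$;*
2. *$\max_kr_t(k)\le C/t$ and $\max_kq_t(k)\le C/t$;*
3. *$u_t(k)\le r_t(k)\{k+C(1+|z|)\}$ whenever $k\ge2$ and $z=\ln(k/t)$ satisfies $|z|\le k$.*

**Proof.** For $k\ge1$ we have $r_t(k)=\int B_k(y)\phi(y-\ln t)\,dy$, where $B_k$ is the hat function with nodes $\ell_{k-1},\ell_k,\ell_{k+1}$ and height one. For $k\ge2$,
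$$\frac1k\le\int B_k=\frac1k+O(k^{-3}),\qquad\int(y-\ell_k)^iB_k(y)\,dy=O(k^{-3})\quad(i=1,2).$$
On the support of $B_k$, which contains $\vartheta_k$, the function $\ln\phi(y-\ln t)$ is within $C(1+|z|)/k$ of $\ln\phi(z)$. This proves part 3.

Put $\theta=1/(2t)$, and let $L$ be as in Lemma 2. The bound $\phi(x)\le Ce^x$ gives part 2 for $r_t(k)$ with $k\ge1$, and $r_t(0)\le P(Z<-\ln t)\le C/t$. Restricted to $|Z|\le3L$, the Poisson mean has Lebesgue density at most $C/t$. Each Poisson probability integrates to one over the mean, and $P(|Z|>3L)\le C/t$. This gives part 2 for $q_t$.

For part 1, let $|z|\le L$. The moments of $B_k$ give
$$k\,r_t(k)=\phi(z)\{1+O(t^{-2}e^{C|z|})\}.\tag{5}$$
Let $\tilde q_t$ be the contribution to $q_t$ from $|Z|\le3L$. Apply Lemma 2 to $F(x)=x+\ln(1-\theta xe^{-x})$, for which $v(x)=-xe^{-x}$. Then
$$k\,\tilde q_t(k)=E\tilde\phi(z+\zeta),$$
where $ke^\zeta$ has the $\mathrm{Gamma}(k,1)$ distribution. The cumulants of the log-gamma distribution give
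$$E\zeta=-\frac1{2k}+O(k^{-2}),\quad E\zeta^2=\frac1k+O(k^{-2}),\quad E\zeta^3=O(k^{-2}),\quad E\zeta^4=O(k^{-2}).$$
The event $|\zeta|>1$ has probability at most $2e^{-ck}$, which is negligible compared with $t^{-2}\phi(z)$. Taylor expansion on its complement yields
$$k\,\tilde q_t(k)=\phi(z)+\frac{\phi''(z)-\phi'(z)}{2k}-\frac{(v\phi)'(z)}{2t}+O\big(t^{-2}e^{C|z|}\phi(z)\big).$$
Now $v\phi=e^{-z}\phi'$ and $k=te^z$, so the two middle terms cancel. Hence $\tilde q_t$ also satisfies (5), and
$$\sum_{|z|\le L}\big(\sqrt{r_t}-\sqrt{\tilde q_t}\big)^2\le Ct^{-4}\sum_{|z|\le L}e^{C|z|}\phi(z)/k\le Ct^{-4}.$$
Normal and Poisson tail bounds show that $q_t-\tilde q_t$ has mass $O(t^{-4})$, and that $r_t$ and $q_t$ give mass $O(t^{-4})$ to the remaining values of $k$. Part 1 follows. ∎

### A.3 Stability of convex sets

Let $h\in(0,\infty)^J$ and $w_j(z)=h_j(1+e^{-z_j})$. Let $A\subset\mathbb R^J$ be a convex Borel set. Call a seminorm *admissible at $z$* if $\{z+y:\|y\|<1\}$ lies entirely in $A$ or entirely in its complement. Define
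$$m_A(z)^2=\inf E\|w(z)\circ\varepsilon\|^2,$$
where the infimum is over admissible seminorms and equals $\infty$ if there are none. This function is upper semicontinuous, hence measurable.

**Lemma 4.** $E\min\{1,m_A(Z)^2\}\le C\|h\|_4$.

**Proof.** Write $\eta=\|h\|_4$ and $M(z)=\max_jw_j(z)$, so that $EM(Z)^4\le C\eta^4$. We may assume that $A$ is neither empty nor $\mathbb R^J$, and we may ignore its boundary. Write its closure as a countable intersection of half-spaces $\{n_i^Tz\le c_i\}$, and put
$$f_i(z)=\frac{n_i^Tz-c_i}{|w(z)\circ n_i|},\qquad\rho=\sup_if_i .$$
The function $\rho$ is finite, and it is positive exactly outside the closure of $A$. We first show that
$$P(0<\rho(Z)<t)\le C\eta t\qquad(t>0).\tag{6}$$
It suffices to treat $t\le1/\eta$ and, by Fatou's lemma, finitely many half-spaces.

Let $\mathcal L=\sum_jw_j^2\partial_j^2$. For one half-space with normal $n$, put $\sigma=|w\circ n|$, $p_j=w_j^2n_j^2/\sigma^2$ and $l_j=\partial_j\ln\sigma$. Then $\sum p_j=1$, $|l_j|\le p_j$ and $|\partial_jl_j|\le4p_j$. Also,
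$$\partial_jf=n_j/\sigma-fl_j,\qquad\partial_j^2f=-2n_jl_j/\sigma+f(l_j^2-\partial_jl_j).$$
It follows that
$$\big||w\circ\nabla f|-1\big|\le M|f|,\qquad|\mathcal Lf|\le2M+5M^2|f|.\tag{7}$$

Choose a smooth function $\chi$ that vanishes on $(-\infty,-t]$ and satisfies
$$0\le\chi'\le3,\quad\chi'=0\text{ on }[4/\eta,\infty),\quad\chi''\ge1/t\text{ on }[0,t],\quad\chi''\ge-3\eta\text{ on }\mathbb R.$$
Then $0\le\chi\le15/\eta$. Let $\rho_b=b^{-1}\ln\sum_ie^{bf_i}$. Integrating by parts twice gives
$$E\mathcal L(\chi(\rho_b))=E\Big[\chi(\rho_b)\sum_j\frac{(w_j^2\phi)''}{\phi}(Z_j)\Big]\le\frac{15}{\eta}\,C\eta^2,$$
because the summands are independent and centred, with variances at most $Ch_j^4$.

We have $\mathcal L(\chi(\rho_b))=\chi''|w\circ\nabla\rho_b|^2+\chi'\mathcal L\rho_b$ and $\mathcal L\rho_b\ge\sum_ie^{b(f_i-\rho_b)}\mathcal Lf_i$. Let $b\to\infty$. At almost every point all maximising $f_i$ have the same gradient, so dominated convergence and (7) give
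$$E\big[\chi''(\rho)|w\circ\nabla\rho|^2\big]\le C\eta+3E(2M+20M^2/\eta)\le C\eta .$$
By (7), the negative part of the integrand has expectation at most $3\eta E(1+4M/\eta)^2\le C\eta$. The integrand is at least $1/(4t)$ when $0<\rho<t$ and $Mt\le1/2$. Since $P(Mt>1/2)\le C\eta t$, this proves (6).

We now show that $P(m_A(Z)>r)\le C\eta/r$ for $0<r\le1$; the lemma follows by integration. We may assume that $\eta/r$ is small.

If $f_i(z)>0$, the seminorm $|n_i^Ty|/(n_i^Tz-c_i)$ is admissible at $z$. Thus $m_A\le1/\rho$ outside the closure of $A$, and (6) deals with these points.

For interior points, put $Z'=Z+(2/r)\,w(Z)\circ\varepsilon$. Chebyshev's inequality and (6) give
$$P(Z\notin A,\ Z'\in A)\le E\big[\min\{1,4/(r\rho)^2\};\ \rho>0\big]\le C\eta/r .$$
By (3), the total variation distance between $Z'$ and $Z$ is at most $C(\eta/r)^2$. Hence also
$$P(Z\in A,\ Z'\notin A)\le C\eta/r .$$
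At an interior point $z$, the gauge of $(A-z)\cap(z-A)$ is admissible. Suppose that $m_A(z)>r$. By the Kahane and Paley–Zygmund inequalities, the gauge of $w(z)\circ\varepsilon$ exceeds $r/2$ with probability at least $c$. In that event, one of the points $z\pm(2/r)w(z)\circ\varepsilon$ lies outside $A$. By symmetry, $P(Z'\notin A\mid Z=z)\ge c/2$. Therefore $P(Z\in A,\ m_A(Z)>r)\le C\eta/r$. ∎

**Lemma 5.** *Let $\xi_1,\dots,\xi_J$ be independent, centred, right-continuous processes on a compact interval. Suppose that the absolute initial value of $\xi_j$ plus its total variation is at most the constant $a_j$. Then, for any seminorm,*
$$E\sup_s\|\xi(s)\|^2\le8E\|a\circ\varepsilon\|^2 .$$

**Proof.** By symmetrisation, the left side is at most $4E\sup_s\|\varepsilon\circ\xi(s)\|^2$. Each path of $\xi_j$ is a mixture of the zero function and functions $\pm a_j\mathbb 1\{s\ge s_j\}$. By Jensen's inequality it suffices to consider paths of these forms. The supremum is then a maximum of partial sums, taken in the order of the $s_j$, and Lévy's inequality applies. ∎

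### A.4 Proof of Theorem 3

**Preliminaries.** Let $Z$ be standard normal in $\mathbb R^J$. The convex function $y\mapsto E\ln\sum_je^{y_j+Z_j}-\alpha^Ty$ is unchanged by adding multiples of $1_J$, and is at least $\max_jy_j-\alpha^Ty$. It therefore has a minimiser. Its gradient vanishes there, so there is a positive probability vector $\beta$ such that
$$S=\sum_j\beta_je^{Z_j},\qquad P_j=\beta_je^{Z_j}/S\qquad\text{satisfy}\qquad EP_j=\alpha_j .$$
Jensen's inequality gives $ES^p\le e^{p^2/2}$ for $p\le0$ and for $p\ge1$. The Jensen and Cauchy–Schwarz inequalities then give $e^{-1/2}\beta_j\le\alpha_j\le e^2\beta_j$.

The theorem is trivial unless $\eta(K,\alpha)$ is smaller than an absolute constant, which we now assume. Put $h_j=1/(K\beta_j)$. In the rest of the proof, $\eta$ denotes $\|h\|_4$, which is comparable to $\eta(K,\alpha)$. With $\kappa=|\beta|$, convexity gives
$$J^{5/4}/K\le\eta,\qquad\sum_jh_j\le J^{3/4}\eta,\qquad\kappa\ge J^{-1/2}.\tag{8}$$
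Let $t_j(s)=K\beta_je^s$ and $I=\{s:|s|\le\frac12\ln(1/\eta)\}$. For $s\in I$ we have $t_j(s)\ge\eta^{-1/2}$, so Lemma 3 applies. Write
$$R_s(x)=\prod_jr_{t_j(s)}(x_j),\qquad Q_s(x)=\prod_jq_{t_j(s)}(x_j).$$

**Step 1: the mixing distribution.** For $s\in I$, put
$$\Lambda_j(s)=t_j(s)e^{Z_j}-Z_j/2,\qquad G(s)=\sum_j\Lambda_j(s)=Ke^sS-\tfrac12\sum_jZ_j .$$
Let $f_K$ be the $\mathrm{Gamma}(K,1)$ density, and define a measure on the simplex by
$$\nu(B)=\int_IE\big[G\,f_K(G)\,\mathbb 1\{\Lambda/G\in B\}\big]\,ds .$$
Here $Gf_K(G)$ is $K$ times the $\mathrm{Poisson}(G)$ probability of $K$. Hence, for every count vector $x$,
$$\int\mathrm{Multinomial}(x\mid K,\pi)\,\nu(d\pi)=K\int_IQ_s(x)\,ds.\tag{9}$$

Since $\Lambda_j=P_jG'-Z_j/2$, a change of variable gives
$$\int\pi_j\,\nu(d\pi)\le\alpha_j+\tfrac12E\Big[|Z_j|\int_If_K(G(s))\,ds\Big].$$
Suppose that $|\sum Z_i|\le K/2$. Where $G\ge K/2$ we have $G'\ge K/4$, so these values of $s$ contribute at most $4/K$ to the inner integral. Elsewhere $f_K(G)\le Ce^{-cK}$. The event $|\sum Z_i|>K/2$ has probability at most $2e^{-K/8}$, because $J\le K$. Finally, $f_K\le1$ and $I$ has length at most $\ln K$. Altogether,
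$$\int\pi_j\,\nu(d\pi)\le\alpha_j+C/K\le(1+C_1\eta)\alpha_j$$
for an absolute constant $C_1$.

The vector $\alpha-(1+C_1\eta)^{-1}\int\pi\,\nu(d\pi)$ is thus nonnegative, and its entries sum to the mass missing from $\nu/(1+C_1\eta)$. Adding one atom to this measure gives a probability distribution with mean exactly $\alpha$. We take it as the law of $\Pi$, and let $X$ be the resulting count vector.

**Step 2: a rounded composition.** Let $N_1,\dots,N_J$ be independent copies of $N$, independent of $Z$, and put
$$X_j^\circ(s)=N_j(\ln t_j(s)+Z_j),\qquad s\in\mathbb R .$$
These are independent counting processes, almost surely without simultaneous jumps. Let $T$ be the time at which their sum reaches $K$, and let $X^\circ=X^\circ(T)$. With $\xi_j(s)=\ell_{X_j^\circ(s)}-\ln t_j(s)-Z_j$, we have
$$\operatorname{ilr}(X^\circ)=V^T\{\ln\beta+Z+\xi(T)\}.\tag{10}$$
The bound $|N(y)-e^y|\le1$ implies $|Ke^TS-K|\le J$. Hence $T$ belongs to
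$$I_Z=\{s:|s+\ln S|\le2J/K\}.$$

Let $\mathcal E$ be the event that $|\ln S|\le\frac14\ln(1/\eta)$ and $|Z_j|\le\frac14\ln(1/h_j)$ for all $j$. The moments of $S$ and a union bound give $P(\mathcal E^c)\le C\eta$. On $\mathcal E$ we have $I_Z\subset I$ and
$$W_j:=KP_j=\frac{e^{Z_j}}{h_jS}\ge h_j^{-1/2}.$$

Condition on a value of $Z$ in $\mathcal E$. On $I_Z$, the processes $\xi_j$ are independent, centred by (4), and bounded by $C/W_j$. Each is a nondecreasing function minus $s$, so its variation is at most $C(J/K+1/W_j)$. Define the weights $w_j$ of Section A.3 from $h_j+J/K$ in place of $h_j$. By (8), this vector has $\ell_4$-norm at most $2\eta$. Lemma 5 then applies with $a_j=C(1+S)w_j(Z)$.

Markov's inequality and an infimum over admissible seminorms give, on $\mathcal E$ and for any convex $A$,
$$P\big(\mathbb 1_A(Z+\xi(T))\ne\mathbb 1_A(Z)\mid Z\big)\le C(1+S)^2\min\{1,m_A(Z)^2\}.$$
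To remove the factor involving $S$, use $S^2\le\sum_i\beta_ie^{2Z_i}$. Weighting by $e^{2Z_i}$ shifts $Z$ by $2e_i$ and multiplies expectations by $e^2$, where $e_i$ is the $i$th unit vector. The weights $w_j$ are nonincreasing, so contraction gives $m_A(z+2e_i)\le m_{A-2e_i}(z)$. By Lemma 4, the right side above therefore has expectation at most $C\eta$. Applying this to inverse images of convex sets under the affine map in (10), we obtain
$$d_c\big(\operatorname{ilr}(X^\circ),\ \mathcal N(V^T\ln\beta,I_{J-1})\big)\le C\eta.\tag{11}$$

**Step 3: comparison of $X^\circ$ with $X$.** From now on, sums over $x$ run over count vectors. Summing over the class that makes the $K$th jump shows that $(T,X^\circ)$ has density
$$\sum_ju_{t_j(s)}(x_j)\prod_{i\ne j}r_{t_i(s)}(x_i).$$
Let $p(s,x)$ be the part of this density contributed by $\mathcal E$, and put $z_j=\ln\{x_j/t_j(s)\}$. On $\mathcal E$, at $(s,x)=(T,X^\circ)$, we have $x_j\ge2$ and $|z_j|\le|Z_j|+1\le x_j$. Part 3 of Lemma 3 thus gives
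$$p\le KR_s(x)(1+\epsilon),\qquad\epsilon=\frac CK\sum_j(1+|z_j|),\qquad\int\sum_xp\,\epsilon\,ds\le\frac{CJ}K\le C\eta .$$
It follows that
$$(p-KQ_s)_+\le p\,\epsilon+2\sqrt{Kp}\,\big|\sqrt{R_s}-\sqrt{Q_s}\big| .$$
Define
$$\omega(s)=e^{5|s|}\Big\{1+\frac{(s+1/2)^2}{\kappa^2}\Big\},\qquad\mathcal H(s)=\sum_x\big(\sqrt{R_s(x)}-\sqrt{Q_s(x)}\big)^2 .$$
By (9) and the Cauchy–Schwarz inequality,
$$d_{TV}(X^\circ,X)\le C\eta+2\big\{E[\omega(T);\mathcal E]\big\}^{1/2}\Big\{\int_I\frac{K\mathcal H(s)}{\omega(s)}\,ds\Big\}^{1/2}.\tag{12}$$
It remains to bound the two factors.

*The integral.* Divide the classes into two blocks. Let $H_i^2$ be the squared Hellinger distance between the factors of $R_s$ and $Q_s$ belonging to block $i$. Let $\bar p_i$ be the largest point mass of the total of block $i$ under either law. Replacing one block at a time, and using the constraint $\sum x_j=K$, gives
$$\mathcal H(s)\le2H_1^2\bar p_2+2H_2^2\bar p_1 .$$
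By Lemma 3 and (1),
$$H_i^2\le Ce^{4|s|}\sum_{j\in\text{block }i}h_j^4,\qquad\bar p_i\le\frac{Ce^{|s|}}K\Big(\sum_{j\in\text{block }i}\beta_j^2\Big)^{-1/2}.$$
If every $\beta_j^2\le\kappa^2/2$, choose the blocks so that each has $\sum\beta_j^2\ge\kappa^2/4$. Otherwise let block 1 consist of the class $j$ with $\beta_j^2>\kappa^2/2$, and use $\bar p_2\le1$ and $h_j^4\le C\eta^3/(K\kappa)$. In both cases,
$$\mathcal H(s)\le Ce^{5|s|}\eta^3/(K\kappa).$$
The integral in (12) is therefore at most $C\eta^3$.

*The expectation.* Condition again on $Z$ in $\mathcal E$. For $s\in I_Z$, the sum $\sum_jX_j^\circ(s)$ has $J$ independent terms, each with range at most one. By (4), its mean is within $B=C\sum_j1/W_j$ of $Ke^sS$. Since $T>s$ exactly when the sum is below $K$, Hoeffding's inequality gives
$$P\big(|Ke^TS-K|>B+y\mid Z\big)\le2e^{-2y^2/J}\qquad(y>0).$$
Hence $E\{(T+\ln S)^2\mid Z\}\le C(J+B^2)/K^2$. We have $\|B\|_{L^4}\le C\sum h_j$, so (8) shows that this bound has $L^2$-norm at most $C\kappa^2$.

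Next, $ES=e^{1/2}$, and $\|S-ES\|_{L^8}\le C\kappa$ by the Marcinkiewicz–Zygmund inequality. As $|\ln y|\le|y-1|(1+1/y)$, we get $\|\ln S-1/2\|_{L^4}\le C\kappa$. Finally, $e^{5|T|}\le C(S^5+S^{-5})$. The Cauchy–Schwarz inequality now gives $E[\omega(T);\mathcal E]\le C$.

Thus (12) yields $d_{TV}(X^\circ,X)\le C\eta$. Together with (11), this proves the theorem with $\mu=V^T\ln\beta$. The same estimates show that $\nu$ has mass at least $1-C\eta$, so the atom added in Step 1 has mass $O(\eta)$. ∎

### A.5 Proofs of the corollaries

**Proof of Corollary 1.** Since $\tau_j\le EX_j=K\alpha_j$, the bounds follow from Theorems 1 and 3. The condition $\eta\to0$ is equivalent to $\sum(K\alpha_j)^{-4}\to0$. The last assertion follows from $\eta\le J^{1/4}/(1+K\min_j\alpha_j)$. ∎

**Proof of Corollary 2.** For equal expected proportions, $\eta\le J^{5/4}/K$, so statement 1 implies statement 2 by Theorem 3. Statement 2 is a special case of statement 3. Statement 3 implies statement 1 by Theorem 2. ∎

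**Proof of Corollary 3.** An integer-valued variable has an integer median, so $\tau_j^2\le\operatorname{Var}(X_j)$ and $g_j^{-2}\le2\{1+\operatorname{Var}(X_j)\}$. The average of these upper bounds is at most $2(1+\gamma K/J)$. Hence
$$\|g\|_\infty^2\ge\frac1{2(1+\gamma K/J)},\qquad\|g\|_4^4\ge\frac J{4(1+\gamma K/J)^2},$$
the second inequality by Jensen's inequality. Theorem 1 gives the result. ∎
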